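# A Sharp Rank Ceiling for Log-concave Approximations in Fully-observed Empirical Bayesian Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) matrix factorization forces the two factors to be independent in the posterior. For a fully observed $L\times M$ matrix, its global solution is known in closed form, and allowing correlation *within* each factor gains nothing. We determine how much is gained by allowing correlation *between* the factors. In the full-rank Gaussian model with learned prior variances, the best Gaussian approximation has a free energy halfway between the VB value and the exact Bayes value, up to a universal constant times $LM$. So does the best log-concave approximation. This holds for every observed matrix and every noise level. When the noise variance is also learned, both approximations have the sharp rank ceiling $L+M-\sqrt{L^2+M^2}$. A signal of lower rank is recovered as the true noise vanishes, and a signal of higher rank is not. The constants in our bounds depend only on the relative margin from the ceiling and on the condition number of the signal. For square matrices the ceiling is about $0.586L$, compared with $0.5L$ for VB and $L$ for exact empirical Bayes.

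**Keywords:** variational Bayes, matrix factorization, empirical Bayes, log-concave distributions, lower bound

## 1. Introduction

The *variational Bayesian* (VB) approach to *matrix factorization* (MF) approximates the posterior of the model $V=BA^\top+\text{noise}$ by a distribution under which $A$ and $B$ are independent (Bishop, 1999; Lim and Teh, 2007). For a fully observed $V\in\mathbb R^{L\times M}$, Nakajima et al. (2013) obtained the global solution analytically, including the *empirical* case where the prior variances are learned. They also proved that enlarging the family from column-wise independent to matrix-wise independent distributions does not improve the solution.

This solution has a known limitation. When the noise variance is learned, the selected rank is always below $LM/(L+M)$, however clean the data are (Nakajima et al., 2015). The obvious remedy is to enlarge the family once more. One may drop independence altogether and use a Gaussian with unrestricted covariance (Opper and Archambeau, 2009), or even an arbitrary log-concave density. In linear regression, restricted covariances distort hyperparameter learning (Harvey et al., 2026), and a full covariance removes the distortion because the posterior is Gaussian. We ask how far this remedy goes in MF.

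Earlier work does not answer the question. The asymptotic free energy of MF was derived by Aoyagi and Watanabe (2005) for the exact posterior, and by Nakajima and Watanabe (2007) for VB. Both fix the matrix size and the prior. Symmetries of the likelihood are known to harm variational inference (Moore, 2016; Kurle et al., 2022). Mean-field inference attains the Bayes coefficient if the model is first put in normal form by a nonlinear change of variables (Bhattacharya et al., 2020). None of these results gives a sharp lower bound for correlated families in the original parameters.

In this paper, we prove such a bound and show that it is attained. Our contributions are as follows.

1. **A lower bound for every trial distribution.** We bound the free energy from below in terms of the singular values of $V$ and the *negentropy* of the trial distribution, which measures its distance from a Gaussian. The bound is uniform in the data, the hyperparameters and the matrix size.

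2. **Half of the gap.** In the full-rank model with learned prior variances, we determine the VB, Gaussian, log-concave and exact Bayes free energies up to a universal constant per matrix entry. At this precision, the Gaussian and log-concave values both lie at the midpoint of the other two.

3. **A sharp rank ceiling.** When the noise variance is also learned, Gaussian and log-concave approximations separate a strong signal from noise if its rank is below $L+M-\sqrt{L^2+M^2}$, and fail if it is above. For a fixed relative margin and condition number, the failure occurs at a signal-to-noise ratio that does not grow with the matrix size.

Since our error term is a constant per entry, these results concern strong signals. They do not compare the families on a few components near the noise level.

Section 2 describes the model and the families. Section 3 states the results on the free energy, and Section 4 derives the ceiling. Section 5 discusses the mechanism and the scope of the results, and Section 6 concludes. The longer proofs are in the appendices.

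## 2. Formulation

This section sets up the model (Section 2.1) and the approximations to be compared (Section 2.2).

### 2.1 Model and Free Energy

We follow the notation of Nakajima et al. (2013). Let $H\le L\le M$, $A\in\mathbb R^{M\times H}$ and $B\in\mathbb R^{L\times H}$. Given $(A,B)$, the entries of $V-BA^\top$ are independent $\mathcal N(0,\sigma^2)$ variables. Under the prior $p_C$, the rows of $A$ and $B$ are independent and follow $\mathcal N(0,C_A)$ and $\mathcal N(0,C_B)$, respectively. Here $C=(C_A,C_B)$ is a pair of positive definite diagonal matrices.

The free energy of a trial density $r(A,B)$ is

$$
F(r,C,\sigma)=\frac{LM}{2}\log(2\pi\sigma^2)+\frac{\langle\|V-BA^\top\|^2\rangle_r}{2\sigma^2}+\mathrm{KL}(r\,\|\,p_C),\tag{1}
$$

where $\langle\cdot\rangle_r$ is the expectation under $r$ and $\|\cdot\|$ is the Frobenius norm. The associated estimator is $\widehat U=\langle BA^\top\rangle_r$.

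The singular values of $V$ are $\gamma_1\ge\dots\ge\gamma_L$. We write $\|\cdot\|_{\rm op}$ for the operator norm and $\log^+u=\max(0,\log u)$. The letter $K$ denotes a universal constant whose value may change between statements. All constants hidden in $O(\cdot)$ are universal.

### 2.2 Families of Trial Distributions

For a family $\mathcal R$ of densities, the empirical free energy of the full-rank model is

$$
F^{\mathcal R}(\sigma)=\inf_{r\in\mathcal R,\ C}F(r,C,\sigma),\qquad H=L.
$$

We consider four families:

- **VB:** densities of the form $r_A(A)r_B(B)$.
- **Gauss:** Gaussian densities of $(A,B)$, with arbitrary mean and covariance.
- **LC:** log-concave densities of $(A,B)$.
- **Bayes:** all densities. Here $F^{\rm Bayes}(\sigma)=\inf_C\{-\log p(V)\}$, where $p(V)$ is the marginal likelihood.

The VB posterior is Gaussian, so $F^{\rm VB}\ge F^{\rm Gauss}\ge F^{\rm LC}\ge F^{\rm Bayes}$.

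If the free energy of $r$ is finite, then $r$ has a finite, positive definite covariance. Let $g$ be the Gaussian with the same mean and covariance. The *negentropy* of $r$ is

$$
\nu(r)=\mathrm{KL}(r\,\|\,g).
$$

It equals the entropy of $g$ minus the entropy of $r$, and it is invariant under invertible affine maps.

## 3. Theoretical Analysis

We first give a lower bound for arbitrary trial distributions (Section 3.1), and then determine the free energies of the four families (Section 3.2). Both results use the function

$$
\Phi_\theta(\sigma)=LM\log\sigma+\sum_{h=1}^L\bigl(L+M-\theta(2h-1)\bigr)\log t_h,
\qquad t_h=\max\Bigl\{1,\frac{\gamma_h}{\sigma\sqrt M}\Bigr\}.\tag{2}
$$

### 3.1 Lower Bound for Arbitrary Trial Distributions

Our main technical result is the following (see Appendix A for the proof).

**Theorem 1** *For all $H\le L\le M$, all $V$, $C$ and $\sigma>0$, and every density $r$ with finite free energy,*

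$$
F(r,C,\sigma)\ \ge\ \Phi_{1/2}(\sigma)-4\nu(r)-K\cdot LM .
$$

Thus a trial distribution can go substantially below $\Phi_{1/2}$ only if its negentropy per entry is large. For log-concave densities, this is excluded by the solution of Bourgain's slicing problem.

**Proposition 2** *(Klartag and Lehec, 2025) Every log-concave probability density $r$ on $\mathbb R^n$ with covariance $\Sigma$ satisfies $(\sup r)\sqrt{\det\Sigma}\le K^n$.*

Their proof builds on Guan (2024). The formulations for convex bodies and for densities are equivalent by Ball (1988) and Klartag (2006). The entropy of $r$ is at least $-\log\sup r$, and in our setting $n=H(L+M)\le 2LM$. Proposition 2 therefore gives

$$
\nu(r)=O(LM)\qquad\text{for every log-concave } r.\tag{3}
$$

This entropic reading of the slicing problem is due to Bobkov and Madiman (2011).

### 3.2 Free Energies of the Four Families

We attach an index to each family:

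$$
\theta=0\ \text{ for VB},\qquad \theta=\tfrac12\ \text{ for Gauss and LC},\qquad \theta=1\ \text{ for Bayes}.
$$

The next theorem is proved in Appendix B.

**Theorem 3** *For each of the four families, all $L\le M$, all $V$ and all $\sigma>0$,*

$$
\bigl|F^{\mathcal R}(\sigma)-\Phi_\theta(\sigma)\bigr|\le K\cdot LM .
$$

The VB case is a short consequence of the analytic solution of Nakajima et al. (2013). For Gauss and LC, the upper bound is attained by an explicit Gaussian built from the singular value decomposition of $V$. Since $\Phi_\theta$ is affine in $\theta$, we obtain the following.

**Corollary 1** *For $\mathcal R\in\{\mathrm{Gauss},\mathrm{LC}\}$,*

$$
F^{\mathcal R}(\sigma)=\frac{F^{\rm VB}(\sigma)+F^{\rm Bayes}(\sigma)}2+O(LM).
$$

*The gain $F^{\rm VB}-F^{\mathcal R}$ and the remaining loss $F^{\mathcal R}-F^{\rm Bayes}$ both equal $\sum_h(h-\frac12)\log t_h+O(LM)$.*

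## 4. Rank Ceiling under Unknown Noise Variance

A tighter free energy need not give better hyperparameter estimates (Turner and Sahani, 2011). However, Theorem 3 is uniform in $\sigma$, so it controls the noise estimate (Section 4.1) and hence the recovery of a low-rank signal (Section 4.2).

### 4.1 Bounds on the Noise Estimate

Let $H=L$, and assume that $\gamma_L>0$. Then $\Phi_\theta$ is bounded below, and so is the free energy. To avoid assuming that its infimum is attained, we call $(r,C,\widehat\sigma)$ a *solution* for $\mathcal R$ if $r\in\mathcal R$, its free energy is within $LM$ of $\inf_\sigma F^{\mathcal R}(\sigma)$, and

$$
LM\widehat\sigma^2=\langle\|V-BA^\top\|^2\rangle_r,\qquad
\langle\|BA^\top\|^2\rangle_r=\operatorname{tr}(V^\top\widehat U).\tag{4}
$$

These are the stationarity conditions for $\sigma$ and for the rescaling $(A,C_A)\to(cA,c^2C_A)$, which preserves each family and the KL term. Every exact minimizer is therefore a solution.

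Solutions always exist. Start from a near-minimizer, and translate $r$ slightly if necessary so that $\operatorname{tr}(V^\top\widehat U)\ne0$. Then minimize over $c\neq0$ and over $\sigma$.

Define

$$
d_\theta(k)=k(L+M)-\theta k^2 .
$$

This is the sum of the first $k$ coefficients in Equation (2), and it increases on $[0,L]$. The following theorem holds for arbitrary data (see Appendix C).

**Theorem 4** *Let $\gamma_L>0$ and $0<\beta\le1$, and let $k\in\{0,\dots,L\}$. For each of the four families, every solution satisfies*

$$
\widehat\sigma\le e^{K/\beta}\,\frac{\gamma_{k+1}}{\sqrt M}\quad\text{if } d_\theta(k)\le(1-\beta)LM,\tag{5}
$$

$$
\widehat\sigma\ge e^{-K/\beta}\,\frac{\gamma_k}{\sqrt M}\quad\text{if } d_\theta(k)\ge(1+\beta)LM.\tag{6}
$$

*Moreover, $LM\widehat\sigma^2/\|V\|\le\|V-\widehat U\|\le\sqrt{LM}\,\widehat\sigma$.*

### 4.2 Recovery of a Low-rank Signal

We now apply Theorem 4 to a noisy low-rank matrix. The proof is also in Appendix C.

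**Corollary 2** *Let $V=U+\sigma_*\mathcal E$, where $\sigma_*>0$ and $\mathcal E$ has independent standard normal entries. Let $U$ have rank $k\ge1$ and nonzero singular values $\gamma_1^*\ge\dots\ge\gamma_k^*$. With probability at least $1-e^{-M/2}$, the following hold for each of the four families, every solution and every $0<\beta\le1$.*

1. *If $d_\theta(k)\le(1-\beta)LM$, then*

$$
\widehat\sigma\le e^{K/\beta}\sigma_*,\qquad \|\widehat U-U\|\le e^{K/\beta}\sigma_*\sqrt{LM}.
$$

2. *If $d_\theta(k)\ge(1+\beta)LM$ and $\gamma_k^*\ge6\sigma_*\sqrt M$, then*

$$
\widehat\sigma\ge e^{-K/\beta}\frac{\gamma_k^*}{\sqrt M},\qquad
\|\widehat U-U\|\ge e^{-K/\beta}\Bigl(\frac{\gamma_k^*}{\gamma_1^*}\Bigr)^2\|U\|-3\sigma_*\sqrt{LM}.
$$

In the second case, the error stays bounded away from zero as $\sigma_*\to0$, although the observation $V$ itself converges to $U$. The two cases are separated by the root of $d_\theta(k)=LM$ in $[0,L]$, which we call the *rank ceiling*:

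| Family | Rank ceiling | $L=M$ | $L=100,\ M=300$ |
|---|---|---|---|
| VB | $LM/(L+M)$ | $0.5L$ | $75$ |
| Gauss, LC | $L+M-\sqrt{L^2+M^2}$ | $(2-\sqrt2)L$ | $83.8$ |
| Bayes | $L$ | $L$ | $100$ |

The first row agrees with Nakajima et al. (2015). Our ceiling refers to the rank of the signal that can be recovered. We make no claim about the rank of $\widehat U$.

## 5. Discussion

We explain where the factor one half comes from (Section 5.1), and then consider the scope of the results (Section 5.2).

### 5.1 Origin of the Factor One Half

The following count is heuristic, but it guides the proof. A rank-$k$ factorization has $k(L+M)$ parameters, and confining one of them to width $\sigma$ costs $\log(1/\sigma)$. Along the $k^2$ directions $(A,B)\to(A(I-N)^\top,\,B(I+N))$, the product changes only by $-BN^2A^\top$.

A distribution with independent factors cannot make such coordinated moves, so it confines $N$ to width $\sigma$. A Gaussian can make them until $N^2$ reaches the noise level, which allows width $\sqrt\sigma$. The exact posterior bends along the set of equivalent factorizations and has width of order one. The three costs are $d_\theta(k)\log(1/\sigma)$ with $\theta=0,\frac12,1$. Each competes with the reward $LM\log(1/\sigma)$ from the first term of Equation (1).

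### 5.2 Extensions and Limitations

**Knowing the rank does not help.** For Gauss and LC, Inequality (6) remains valid when solutions are defined in a model with any $H$ such that $k\le H\le L$. Its proof needs only Theorem 1, Equation (3), and an upper bound at $\sigma=\gamma_k/\sqrt M$. Appendix B.1 supplies that bound for every such $H$.

**Mixtures need very many components.** The entropy of a mixture of $m$ densities exceeds their average entropy by at most $\log m$. Its free energy is therefore at least that of the best component minus $\log m$. Consequently, Theorems 3 and 4 hold with $\theta=\frac12$ for mixtures of up to $e^{LM}$ log-concave densities.

**Open points.** We have not optimized $K$ or the coefficient $4$ in Theorem 1. The boundary case $d_\theta(k)=LM$ is not covered. Neither are missing entries or non-Gaussian priors.

## 6. Conclusion

We have quantified how far the analytic solution of fully-observed empirical VBMF can be improved by removing its independence constraint. Up to a constant per entry, an unrestricted Gaussian recovers half of the lost free energy, and no log-concave density recovers more. With unknown noise variance, this raises the rank ceiling from $LM/(L+M)$ to $L+M-\sqrt{L^2+M^2}$ and no further.

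## Appendix A. Proof of Theorem 1

Replacing $(V,B,C_B,\sigma)$ with $(V/\sigma,B/\sigma,C_B/\sigma^2,1)$ subtracts $LM\log\sigma$ from both $F$ and $\Phi_\theta$. It preserves $\nu(r)$ and the four families. We therefore take $\sigma=1$ in Appendices A, B and D.

Regard $x=(A,B)$ as a vector in $\mathbb R^n$, where $n=H(L+M)\le2LM$, and put $f(x)=BA^\top$. For $\delta=(\delta_A,\delta_B)$ and $W\in\mathbb R^{L\times M}$, define the Jacobian $J_x$ and the symmetric matrix $Q_W$ by

$$
J_x\delta=\delta_BA^\top+B\delta_A^\top,\qquad
\tfrac12\delta^\top Q_W\delta=\operatorname{tr}(W^\top\delta_B\delta_A^\top).
$$

We extend $Q_W$ linearly to complex $W$.

Let $P$ be the precision matrix of $p_C$. Let $\mu$ and $\Sigma$ be the mean and covariance of $r$, and put $g=\mathcal N(\mu,\Sigma)$. Set

$$
\varepsilon^2=\tfrac1{10},\qquad \varrho=\langle\|V-f(x)\|^2\rangle_r,\qquad \eta=\nu(r)+\tfrac12\varepsilon^2\varrho,
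$$

$$
\ell(x)=\log\det\bigl(I+\varepsilon^2\Sigma^{1/2}J_x^\top J_x\Sigma^{1/2}\bigr),\qquad
\widetilde Q_W=\varepsilon\,\Sigma^{1/2}Q_W\Sigma^{1/2}.
$$

We use three lemmas, which are proved in Appendix D. The first bounds the first and second derivatives of $f$ on the scale of $\Sigma$.

**Lemma 5** *We have $\langle\ell(x)\rangle_r\le2\eta+O(LM)$. If $W$ has independent standard normal entries, then*

$$
\mathbb E\,\det(I+\widetilde Q_W^2)^{-1/4}\ge e^{-\eta}.
$$

The second controls how degenerate the random quadratic form $N\mapsto\operatorname{tr}(DZN^2)$ can be.

**Lemma 6** *Let $D=\operatorname{diag}(s_1,\dots,s_k)$ with $s_1\ge\dots\ge s_k>0$. Let $Z\in\mathbb C^{k\times k}$ have independent entries with density $\pi^{-1}e^{-|z|^2}$, and let $y_1,\dots,y_k$ be the eigenvalues of $DZ$. Then*

$$
\mathbb E\prod_{i,j=1}^k|y_i+y_j|^{-1/4}\le e^{Kk^2}\Bigl(\prod_{h=1}^k h!\,s_h^{2(k-h)+1}\Bigr)^{-1/4}.
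$$

The third combines these estimates at a single point $x$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $P^{1/2}\Sigma P^{1/2}$. For an $L\times M$ matrix $U$ with singular values $s_1\ge\dots\ge s_L$, put

$$
G(U)=\sum_{h=1}^L\bigl(L+M-h+\tfrac12\bigr)\log^+\frac{s_h}{\sqrt M},
$$

so that $G(V)=\Phi_{1/2}(1)$.

**Lemma 7** *For every $x\in\mathbb R^n$,*

$$
\sum_{i=1}^n\log^+\frac1{\lambda_i}\ \ge\ 2G(f(x))-\tfrac12x^\top Px-\ell(x)-8\eta-O(LM).
$$

We now prove the theorem. Since $\log^+\lambda\le\lambda/2$,

$$
2\,\mathrm{KL}(g\|p_C)=\mu^\top P\mu+\sum_i(\lambda_i-1-\log\lambda_i)
\ge\tfrac12\langle x^\top Px\rangle_r+\sum_i\log^+\frac1{\lambda_i}-n .
$$

Averaging Lemma 7 over $r$ and using Lemma 5 gives

$$
\mathrm{KL}(g\|p_C)\ge\langle G(f(x))\rangle_r-5\eta-O(LM).
$$

Because $\log(g/p_C)$ is quadratic, $\mathrm{KL}(r\|p_C)=\nu(r)+\mathrm{KL}(g\|p_C)$. Hence

$$
\mathrm{KL}(r\|p_C)\ge\langle G(f(x))\rangle_r-4\nu(r)-\varrho/4-O(LM).\tag{7}
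$$

Each summand of $G$ is $2\sqrt M$-Lipschitz in $s_h$. The inequality $\sum_h(\gamma_h-s_h)^2\le\|V-U\|^2$ (Mirsky, 1960) then gives

$$
G(V)-G(U)\le2\sqrt{LM}\,\|V-U\|\le\tfrac14\|V-U\|^2+4LM .
$$

Thus $\langle G(f(x))\rangle_r\ge G(V)-\varrho/4-4LM$. Substituting into Inequality (7), we obtain

$$
\varrho/2+\mathrm{KL}(r\|p_C)\ge\Phi_{1/2}(1)-4\nu(r)-O(LM).
$$

By Equation (1), this proves the theorem. ■

## Appendix B. Proof of Theorem 3

Write $V=\sum_h\gamma_h\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top$ for the singular value decomposition.

### B.1 Gaussian and Log-concave Families

The lower bounds follow from Theorem 1 and Equation (3). For the upper bounds, we construct one Gaussian. The construction works for $H=L$, and also for any $H<L$ with $\gamma_{H+1}\le\sqrt M$.

Let $\mu=(\widehat A,\widehat B)$, where the $h$-th columns of $\widehat A$ and $\widehat B$ are $\sqrt{\gamma_h}\,\boldsymbol\omega_{a_h}$ and $\sqrt{\gamma_h}\,\boldsymbol\omega_{b_h}$. With $J=J_\mu$, take

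$$
r=\mathcal N(\mu,\Sigma),\qquad\Sigma=(J^\top J+\sqrt M\,I)^{-1},\qquad
C_A=C_B=M^{-1/2}\operatorname{diag}(t_1,\dots,t_H).
$$

For $\delta=x-\mu$,

$$
V-f(x)=(V-\widehat B\widehat A^\top)-J\delta-\delta_B\delta_A^\top .
$$

The first term has squared norm at most $LM$. The second has mean squared norm $\operatorname{tr}(J\Sigma J^\top)\le LM$.

For the third term, note that $\Sigma\preceq M^{-1/2}I$ and $\|Q_W\|^2=2H\|W\|^2$. If $\|W\|=1$, the variable $\frac12\delta^\top Q_W\delta$ has variance $\frac12\|\Sigma^{1/2}Q_W\Sigma^{1/2}\|^2\le H/M$. Its squared mean is at most $\frac14\|Q_W\|^2\|\Sigma\|^2\le L^2$. We sum the variances over the $LM$ entries, and maximize the mean over $W$. This gives $\langle\|\delta_B\delta_A^\top\|^2\rangle_r\le LH+L^2$. Therefore $\langle\|V-f(x)\|^2\rangle_r=O(LM)$.

Next, $\mu^\top P\mu=2\sqrt M\sum_{h\le H}\gamma_h/t_h\le2LM$ and $\operatorname{tr}(P\Sigma)\le n$. Also,

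$$
-\log\det(P\Sigma)=(L+M)\sum_h\log t_h+\log\det(I+M^{-1/2}JJ^\top).
$$

The operator $JJ^\top$ maps $W$ to $\widehat B\widehat B^\top W+W\widehat A\widehat A^\top$. Its eigenvalues are $\gamma'_l+\gamma'_m$ for $l\le L$ and $m\le M$, where $\gamma'_h=\gamma_h$ for $h\le H$ and $\gamma'_h=0$ otherwise. We have $1+M^{-1/2}(\gamma'_l+\gamma'_m)\le3t_{\min(l,m)}$, and exactly $L+M-2h+1$ pairs satisfy $\min(l,m)=h$. Hence

$$
2\,\mathrm{KL}(r\|p_C)\le\sum_h\bigl(2(L+M)-2h+1\bigr)\log t_h+O(LM),
$$

and $F\le\Phi_{1/2}(1)+O(LM)$. ■

### B.2 VB Family

Fix $C$, and order the components so that the diagonal of $C_AC_B$ is non-increasing. Theorem 4 of Nakajima et al. (2013) gives a minimizer under which all columns are independent. The $h$-th columns of $A$ and $B$ follow $\mathcal N(a\boldsymbol\omega_{a_h},\sigma_a^2I)$ and $\mathcal N(b\boldsymbol\omega_{b_h},\sigma_b^2I)$, with $a,b\ge0$ and $\sigma_a,\sigma_b>0$ depending on $h$. It suffices to optimize over distributions of this form.

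Put $p=a^2+M\sigma_a^2$, $q=b^2+L\sigma_b^2$, $u=a^2/p$ and $v=b^2/q$. The optimal prior variances are $p/M$ and $q/L$. With this choice, component $h$ contributes

$$
\gamma_h^2-2\gamma_h\sqrt{uv\,pq}+pq-M\log(1-u)-L\log(1-v)
$$

to $2F-LM\log2\pi$. The infimum over $pq$ is

$$
\phi_h(u,v)=\gamma_h^2(1-uv)-M\log(1-u)-L\log(1-v),\qquad 0\le u,v<1 .
$$

Choosing $u=v=1-t_h^{-2}$ gives $\phi_h\le2M+2(L+M)\log t_h$.

Conversely, $\phi_h\ge2(L+M)\log t_h$ for all $u,v$. This is clear when $t_h=1$. Otherwise, put $w=t_h^2(1-uv)$. Since $1-uv\ge\max(1-u,1-v)$,

$$
\phi_h-2(L+M)\log t_h\ge Mw-(L+M)\log w\ge0 .
$$

Summing over $h$ gives $F^{\rm VB}(1)=\Phi_0(1)+O(LM)$. ■

### B.3 Bayes Family

Given $B$, the columns of $V$ are independent $\mathcal N(0,S)$ vectors, where $S=I+BC_AB^\top$. Thus

$$
p(V)=(2\pi)^{-LM/2}\Bigl\langle(\det S)^{-M/2}\exp\bigl(-\tfrac12\operatorname{tr}(S^{-1}VV^\top)\bigr)\Bigr\rangle_{p_C}.\tag{8}
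$$

The law of $B$ is invariant under left multiplication by orthogonal matrices, so $p(V)$ depends only on the singular values. We will use the fact that a standard Gaussian $L\times M$ matrix has expected operator norm at most $\sqrt L+\sqrt M$ (Davidson and Szarek, 2001).

*Lower bound.* Let $\mathcal V$ be the set of matrices whose $h$-th singular value is at most $\sqrt M\,t_h$ for every $h$. After aligning the singular vectors of $V'\in\mathcal V$ with those of $V$, we have $V'V'^\top\preceq VV^\top+MI$. Since $S\succeq I$, Equation (8) gives $p(V')\ge e^{-LM/2}p(V)$. Integrating over $\mathcal V$ yields

$$
p(V)\le e^{LM/2}/\operatorname{vol}(\mathcal V).
$$

In terms of ordered singular values, Lebesgue measure has density proportional to $\prod_hs_h^{M-L}\prod_{h<l}(s_h^2-s_l^2)$ (Edelman and Rao, 2005). Substitute $s_h=t_hu_h$ with $\sqrt M\ge u_1\ge\dots\ge u_L\ge0$. Since $s_h^2-s_l^2\ge t_h^2(u_h^2-u_l^2)$ for $h<l$,

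$$
\operatorname{vol}(\mathcal V)\ge\operatorname{vol}\{V':\|V'\|_{\rm op}\le\sqrt M\}\prod_ht_h^{L+M-2h+1}.
$$

A matrix with independent $\mathcal N(0,1/16)$ entries lies in this ball with probability at least $1/2$, and its density is at most $(8/\pi)^{LM/2}$. The ball therefore has volume at least $e^{-O(LM)}$. It follows that $-\log p(V)\ge\Phi_1(1)-O(LM)$ for every $C$.

*Upper bound.* We may assume that $VV^\top=\operatorname{diag}(\gamma_h^2)$. Let $\Theta=\operatorname{diag}(t_h)$, $C_A=I$ and $C_B=\Theta^2/M$, and write $B=\Theta(I+E)$. Under the prior, the entries of $I+E$ are independent and centered, with variances $v_{lh}=t_h^2/(Mt_l^2)$.

Let $r_0$ be the law under which the entries of $E$ are independent centered Gaussians with variances $v'_{lh}=\min(v_{lh},1/M)/64$. Adding independent centered noise can only increase the expected operator norm, so $\langle\|E\|_{\rm op}\rangle_{r_0}\le1/4$. Hence the event $\|E\|_{\rm op}\le1/2$ has $r_0$-probability at least $1/2$.

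We have

$$
\sum_{l,h}\frac{(I+E)_{lh}^2}{2v_{lh}}\le LM+\sum_{l,h}\frac{E_{lh}^2}{2v'_{lh}} .
$$

The ratio of the prior density of $E$ to $r_0$ is therefore everywhere at least

$$
e^{-LM}\prod_{l,h}\sqrt{v'_{lh}/v_{lh}}=e^{-LM}8^{-L^2}\prod_{h<l}\frac{t_l}{t_h}.
$$

So the event has prior probability at least $e^{-O(LM)}\prod_ht_h^{-(L-2h+1)}$.

On this event, $\Theta^2/4\preceq S\preceq4\Theta^2$. The integrand in Equation (8) is then at least $2^{-LM}e^{-2LM}\prod_ht_h^{-M}$. This gives $-\log p(V)\le\Phi_1(1)+O(LM)$. ■

## Appendix C. Proof of Theorem 4 and Corollary 2

By Theorem 3, every solution satisfies

$$
\Phi_\theta(\widehat\sigma)\le\Phi_\theta(\sigma_0)+K\cdot LM\qquad\text{for all }\sigma_0>0.\tag{9}
$$

As a function of $\log\sigma$, $\Phi_\theta$ is continuous and piecewise linear. Its slope is $LM-d_\theta(j)$, where $j$ is the number of singular values above $\sigma\sqrt M$.

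Under the condition in (5), we have $k<L$, and the slope is at least $\beta LM$ to the right of $\sigma_0=\gamma_{k+1}/\sqrt M$. Inequality (9) then gives $\beta\log(\widehat\sigma/\sigma_0)\le K$. Under the condition in (6), the slope is at most $-\beta LM$ to the left of $\sigma_0=\gamma_k/\sqrt M$, which gives $\beta\log(\sigma_0/\widehat\sigma)\le K$.

The two conditions (4) imply

$$
LM\widehat\sigma^2=\operatorname{tr}\bigl(V^\top(V-\widehat U)\bigr)\le\|V\|\,\|V-\widehat U\| .
$$

Jensen's inequality gives $\|V-\widehat U\|^2\le LM\widehat\sigma^2$. This proves Theorem 4.

For Corollary 2, $V$ has full rank almost surely. By Gaussian concentration, $\|\mathcal E\|_{\rm op}\le3\sqrt M$ with probability at least $1-e^{-M/2}$ (Davidson and Szarek, 2001). On this event, $\gamma_{k+1}\le3\sigma_*\sqrt M$ when $k<L$, and $\|V-U\|\le3\sigma_*\sqrt{LM}$. The first claim follows from Theorem 4 and the triangle inequality.

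In the second case, $\gamma_k\ge\gamma_k^*/2$ and $\|V\|\le\frac32\sqrt L\,\gamma_1^*$. Theorem 4 gives the bound on $\widehat\sigma$, and also

$$
\|V-\widehat U\|\ge\frac{e^{-2K/\beta}\sqrt L\,(\gamma_k^*)^2}{6\gamma_1^*}\ge\frac{e^{-2K/\beta}}6\Bigl(\frac{\gamma_k^*}{\gamma_1^*}\Bigr)^2\|U\| .
$$

The triangle inequality finishes the proof, after enlarging $K$. ■

## Appendix D. Proof of Lemmas

### D.1 Proof of Lemma 5

Both claims use the Gibbs variational inequality

$$
\langle\varphi\rangle_r\le\nu(r)+\log\langle e^\varphi\rangle_g .\tag{10}
$$

Write $x=\mu+\Sigma^{1/2}\xi$, so that $\xi$ is standard normal under $g$. Define

$$
\Psi(\xi)=\bigl(\xi,\ \varepsilon(f(x)-V)\bigr)\in\mathbb R^{n+LM}.
$$

Its Jacobian matrix $\Psi'$ satisfies $\det(\Psi'^\top\Psi')=e^{\ell(x)}$. For a set $\mathcal I$ of $n$ coordinates, let $\Psi_{\mathcal I}$ be the corresponding part of $\Psi$. The Cauchy–Binet formula gives $e^{\ell(x)/2}\le\sum_{\mathcal I}|\det\Psi_{\mathcal I}'|$.

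Each $\Psi_{\mathcal I}:\mathbb R^n\to\mathbb R^n$ is a polynomial map of degree at most two. By Bézout's theorem, a point has at most $2^n$ preimages at which the Jacobian is nonsingular. The area formula therefore gives

$$
\int|\det\Psi_{\mathcal I}'|\,e^{-\|\Psi\|^2/2}d\xi\le\int|\det\Psi_{\mathcal I}'|\,e^{-\|\Psi_{\mathcal I}\|^2/2}d\xi\le2^n(2\pi)^{n/2}.
$$

There are at most $2^{n+LM}$ sets $\mathcal I$. Hence $\varphi=\frac12\ell(x)-\frac12\varepsilon^2\|f(x)-V\|^2$ satisfies $\langle e^\varphi\rangle_g\le2^{2n+LM}$. Inequality (10) proves the first claim.

For the second claim, apply Inequality (10) to $\varphi=-\frac12\varepsilon^2\|f(x)-V\|^2$, and write $e^\varphi$ as a Gaussian characteristic function:

$$
e^{-\eta}\le\langle e^\varphi\rangle_g=\mathbb E\,\bigl\langle\exp\bigl(\mathrm i\,\varepsilon\operatorname{tr}(W^\top(f(x)-V))\bigr)\bigr\rangle_g .
$$

The phase has the form $\frac12\xi^\top\widetilde Q_W\xi+b^\top\xi+c$ with real $b$ and $c$. Diagonalizing $\widetilde Q_W$ shows that the inner expectation has modulus

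$$
\det(I+\widetilde Q_W^2)^{-1/4}\exp\bigl(-\tfrac12b^\top(I+\widetilde Q_W^2)^{-1}b\bigr)\le\det(I+\widetilde Q_W^2)^{-1/4}.\qquad■
$$

### D.2 Proof of Lemma 6

Write $\Delta(y)=\prod_{i<j}(y_i-y_j)$. We use two classical identities.

**Proposition 8**

*(a) (Schur, 1911) For even $k$,*

$$
\prod_{i<j}\frac{y_i-y_j}{y_i+y_j}=\operatorname{Pf}\Bigl(\frac{y_i-y_j}{y_i+y_j}\Bigr)_{i,j=1}^k .
$$

*(b) (Gelfand and Naimark, 1957) Let $X$ be Hermitian with distinct positive eigenvalues $x_1,\dots,x_k$, and let $\Omega$ be a Haar unitary matrix. Define $m_1,\dots,m_k$ so that $m_1\cdots m_j$ is the $j$-th leading principal minor of $\Omega^*X\Omega$. For distinct real $b_1,\dots,b_k$,*

$$
\mathbb E_\Omega\prod_{j=1}^km_j^{\,b_j-(k-j)}=\Bigl(\prod_{j=1}^{k-1}j!\Bigr)\frac{\det(x_i^{b_j})_{i,j}}{\Delta(x)\Delta(b)} .
$$

The idea of combining (b) with the Schur decomposition to study eigenvalues is taken from Kieburg and Kösters (2016). By Fatou's lemma, we may assume that the $s_h$ are distinct.

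*Step 1: the eigenvalue distribution.* Put $X=D^{-2}$. The matrix $Y=DZ$ has density $\pi^{-k^2}(\det X)^ke^{-\operatorname{tr}(Y^*XY)}$. Use the Schur decomposition $Y=\Omega(\operatorname{diag}(y)+T)\Omega^*$, with $T$ strictly upper triangular. Its Jacobian is a constant times $|\Delta(y)|^2$ (Hough et al., 2009, Chapter 6).

Write $\Omega^*X\Omega=R^*R$, where $R$ is upper triangular with $R_{jj}=\sqrt{m_j}$. Then $\operatorname{tr}(Y^*XY)=\|R(\operatorname{diag}(y)+T)\|^2$. The matrix inside the norm has diagonal entries $\sqrt{m_j}\,y_j$. Its strictly upper part is an affine function of $T$, with real Jacobian $\prod_jm_j^{k-j}$. After integrating out $T$, symmetric functions of $y$ are integrated against $|\Delta(y)|^2w(y)$, where

$$
w(y)=\frac{(\det X)^k}{\pi^k\prod_{j=1}^kj!}\ \mathbb E_\Omega\prod_jm_j^{-(k-j)}e^{-m_j|y_j|^2}.
$$

The constant is fixed by the case $X=I$, which is the Ginibre density. Note that $w$ depends only on the moduli $|y_j|$.

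*Step 2: averaging over phases.* We have

$$
|\Delta(y)|^2\prod_{i,j}|y_i+y_j|^{-1/4}\le
\Bigl(|\Delta(y)|^{3/2}\prod_j|y_j|^{-1/4}\Bigr)\Bigl|\prod_{i<j}\frac{y_i-y_j}{y_i+y_j}\Bigr|^{1/2}.
$$

Put $a_j=\frac78+\frac34(k-j)$. Expanding the Vandermonde determinant bounds the first factor by $(k!)^{3/2}\sum_\tau\prod_j|y_j|^{2a_{\tau(j)}-2}$, where $\tau$ runs over permutations. This bound depends only on the moduli.

To the second factor we apply Proposition 8(a), appending $y_{k+1}=0$ if $k$ is odd. The Pfaffian has at most $k!$ terms, and each is a product over disjoint pairs. For nonzero $y_i,y_j$ with phase difference $\alpha$,

$$
\Bigl|\frac{y_i-y_j}{y_i+y_j}\Bigr|^{1/2}\le\Bigl(\frac2{|\sin\alpha|}\Bigr)^{1/2},
$$

and the right-hand side has average less than $3$. The square root is subadditive, so the second factor has average at most $3^kk!$ over independent uniform phases. Therefore

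$$
\mathbb E\prod_{i,j}|y_i+y_j|^{-1/4}\le e^{O(k^2)}\max_\tau\int\prod_j|y_j|^{2a_{\tau(j)}-2}\,w(y)\,dy .\tag{11}
$$

*Step 3: the remaining integral.* We use $\int_{\mathbb C}|y|^{2a-2}e^{-m|y|^2}dy=\pi\Gamma(a)m^{-a}$, followed by Proposition 8(b) with $b_j=-a_{\tau(j)}$ and $x_i=s_i^{-2}$. For these values,

$$
|\det(x_i^{b_j})|=\prod_is_i^{7/4}\prod_{i<j}(s_i^{3/2}-s_j^{3/2}),\qquad
|\Delta(b)|=\Bigl(\frac34\Bigr)^{k(k-1)/2}\prod_{j=1}^{k-1}j!\,,
$$

and $|\Delta(x)|=\prod_is_i^{-2(k-1)}\prod_{i<j}(s_i^2-s_j^2)$. For every $\tau$, the integral in (11) thus equals

$$
\Bigl(\frac43\Bigr)^{k(k-1)/2}\ \prod_{j=1}^k\frac{\Gamma(a_j)}{j!}\ \prod_is_i^{-1/4}\prod_{i<j}\frac{s_i^{3/2}-s_j^{3/2}}{s_i^2-s_j^2}.
$$

Each ratio in the last product is at most $s_i^{-1/2}$. Log-convexity of $\Gamma$ gives $\Gamma(a_j)\le\Gamma(\frac12)^{1/4}((k-j)!)^{3/4}$, so $\prod_j\Gamma(a_j)/j!\le\pi^{k/8}(\prod_jj!)^{-1/4}$. Substituting these bounds proves the lemma. ■

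### D.3 Proof of Lemma 7

Fix $x=(A,B)$ and write $J=J_x$. Let $s_1\ge\dots\ge s_k$ be the singular values of $BA^\top$ that exceed $\sqrt M$. If $k=0$, then $G(f(x))=0$ and the claim is immediate. We assume $k\ge1$.

For an injective linear map $T$ into $\mathbb R^n$, write $[\Lambda]_T=\log\det(T^\top\Lambda T)$. Eigenvalue interlacing for compressions of $P^{-1/2}\Sigma^{-1}P^{-1/2}$ gives

$$
\sum_i\log^+(1/\lambda_i)\ge[\Sigma^{-1}]_T-[P]_T .\tag{12}
$$

We choose a suitable $T$ and bound the two terms on the right.

*Step 1: choice of directions.* Let $D=\operatorname{diag}(s_1,\dots,s_k)$. Let $\Omega_b\in\mathbb R^{L\times k}$ and $\Omega_a\in\mathbb R^{M\times k}$ contain the corresponding left and right singular vectors. Complete $\Omega_b$ to an orthogonal matrix $(\Omega_b,\Omega_\perp)$.

Put $A_1=\Omega_a^\top A$ and $B_1=\Omega_b^\top B$. Both have rank $k$, because $B_1A_1^\top=D$. For $X\in\mathbb R^{M\times k}$ and $Y\in\mathbb R^{L\times k}$, the direction $\delta=(XA_1,YB_1)$ satisfies

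$$
J\delta=YD\Omega_a^\top+\Omega_bDX^\top,\qquad\delta_B\delta_A^\top=YDX^\top .
$$

Introduce coordinates $N\in\mathbb R^{k\times k}$, $X'\in\mathbb R^{M\times k}$ and $Y'\in\mathbb R^{(L-k)\times k}$ by

$$
X=-\Omega_aDN^\top D^{-1}+X',\qquad Y=\Omega_bN+\Omega_\perp Y' .
$$

This change of variables has determinant $\pm1$. Let $T=(T_0,T_1)$ send $(N,X',Y')$ to $\delta$, where $T_0$ acts on $N$ and $T_1$ acts on $(X',Y')$. Then $\|J\delta\|^2=\|X'D\|^2+\|Y'D\|^2$, and hence

$$
JT_0=0,\qquad[J^\top J]_{T_1}=2(L+M-k)\sum_{h=1}^k\log s_h .\tag{13}
$$

On the range of $T_0$, we have $\delta_B\delta_A^\top=-\Omega_bN^2D\Omega_a^\top$. With $Z=\Omega_a^\top W^\top\Omega_b$, this gives $\frac12\delta^\top Q_W\delta=-\operatorname{tr}(DZN^2)$. So $T_0^\top Q_WT_0$ is the operator $N\mapsto-(DZN+NDZ)^\top$, and

$$
|\det(T_0^\top Q_WT_0)|=\prod_{i,j}|y_i+y_j|,\tag{14}
$$

where the $y_i$ are the eigenvalues of $DZ$.

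*Step 2: the prior.* For a positive definite $k\times k$ matrix $S$, we have $\log\det S\le k\log(2M)+\operatorname{tr}(S)/(2M)$. Since $L\le M$,

$$
\begin{aligned}
[P]_T&=M\log\det(A_1C_A^{-1}A_1^\top)+L\log\det(B_1C_B^{-1}B_1^\top)\\
&\le k(L+M)\log(2M)+\tfrac12x^\top Px .
\end{aligned}\tag{15}
$$

*Step 3: the directions $T_1$.* Take a QR decomposition

$$
\Sigma^{-1/2}(T_0,T_1)=(O_0,O_1)\begin{pmatrix}R_{00}&R_{01}\\0&R_{11}\end{pmatrix},
$$

where $(O_0,O_1)$ has orthonormal columns. Then $[\Sigma^{-1}]_{T_0}=2\log|\det R_{00}|$ and $[\Sigma^{-1}]_T-[\Sigma^{-1}]_{T_0}=2\log|\det R_{11}|$.

Since $JT_0=0$, we have $J\Sigma^{1/2}O_0=0$, and so $JT_1=J\Sigma^{1/2}O_1R_{11}$. By interlacing,

$$
\log\det\bigl(\varepsilon^2O_1^\top\Sigma^{1/2}J^\top J\Sigma^{1/2}O_1\bigr)\le\ell(x).
$$

Equation (13) now gives

$$
[\Sigma^{-1}]_T-[\Sigma^{-1}]_{T_0}\ge2(L+M-k)\sum_{h=1}^k\log s_h-\ell(x)-O(LM).\tag{16}
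$$

*Step 4: the directions $T_0$.* Let $W_1,W_2$ be independent standard Gaussian $L\times M$ matrices, and put $S_j=O_0^\top\widetilde Q_{W_j}O_0$. Apply the Cauchy–Binet formula and the Cauchy–Schwarz inequality to $S_1+\mathrm iS_2=(S_1,\ I)\binom{I}{\mathrm iS_2}$. Since compression does not increase singular values,

$$
|\det(S_1+\mathrm iS_2)|\le\prod_{j=1}^2\det(I+S_j^2)^{1/2}\le\prod_{j=1}^2\det(I+\widetilde Q_{W_j}^2)^{1/2}.
$$

The last two determinants are at least one. Lemma 5 and independence therefore give

$$
\mathbb E\,|\det(S_1+\mathrm iS_2)|^{-1/4}\ge e^{-2\eta}.
$$

Now take $W=(W_1+\mathrm iW_2)/\sqrt2$, so that $Z$ has the distribution in Lemma 6. From $\Sigma^{1/2}O_0=T_0R_{00}^{-1}$ and Equation (14),

$$
|\det(S_1+\mathrm iS_2)|=(\sqrt2\,\varepsilon)^{k^2}\exp\bigl(-[\Sigma^{-1}]_{T_0}\bigr)\prod_{i,j}|y_i+y_j| .
$$

Applying Lemma 6 and the inequality $h!\ge M^he^{-M}$, we obtain

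$$
[\Sigma^{-1}]_{T_0}\ge\sum_{h=1}^k\bigl(2(k-h)+1\bigr)\log s_h+\frac{k^2}2\log M-8\eta-O(LM).\tag{17}
$$

*Step 5: summation.* Substitute Inequalities (15)–(17) into Inequality (12). The coefficient of $\log s_h$ is $2(L+M)-2h+1$. The coefficient of $\log\sqrt M$ is $k^2-2k(L+M)$, which is minus the sum of these coefficients over $h\le k$. These terms therefore add up to $2G(f(x))$. The remaining terms are $-\frac12x^\top Px-\ell(x)-8\eta-O(LM)$, as claimed. ■

## References

M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, 18:924–933, 2005.

K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica*, 88:69–84, 1988.

A. Bhattacharya, D. Pati, and S. Plummer. Evidence bounds in singular models: Probabilistic and variational perspectives. arXiv:2008.04537, 2020.

C. M. Bishop. Variational principal components. In *Proceedings of ICANN*, 1999.

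S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory*, 57:4940–4954, 2011.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland, 2001.

A. Edelman and N. R. Rao. Random matrix theory. *Acta Numerica*, 14:233–297, 2005.

I. M. Gelfand and M. A. Naimark. *Unitäre Darstellungen der klassischen Gruppen*. Akademie-Verlag, 1957.

Q. Guan. A note on Bourgain's slicing problem. arXiv:2412.09075, 2024.

E. Harvey, G. Pleiss, and M. C. Hughes. Occam's razor is only as sharp as your ELBO. arXiv:2604.25984, 2026.

J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. *Zeros of Gaussian Analytic Functions and Determinantal Point Processes*. American Mathematical Society, 2009.

M. Kieburg and H. Kösters. Exact relation between singular value and eigenvalue statistics. *Random Matrices: Theory and Applications*, 5(4), 2016.

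B. Klartag. On convex perturbations with a bounded isotropic constant. *Geometric and Functional Analysis*, 16:1274–1290, 2006.

B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 35, 2025.

R. Kurle, R. Herbrich, T. Januschowski, Y. Wang, and J. Gasthaus. On the detrimental effect of invariances in the likelihood for variational inference. In *Advances in Neural Information Processing Systems 35*, 2022.

Y. J. Lim and Y. W. Teh. Variational Bayesian approach to movie rating prediction. In *Proceedings of KDD Cup and Workshop*, 2007.

L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11:50–59, 1960.

D. A. Moore. Symmetrized variational inference. In *NIPS Workshop on Advances in Approximate Bayesian Inference*, 2016.

S. Nakajima and S. Watanabe. Variational Bayes solution of linear neural networks and its generalization performance. *Neural Computation*, 19:1112–1153, 2007.

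S. Nakajima, M. Sugiyama, S. D. Babacan, and R. Tomioka. Global analytic solution of fully-observed variational Bayesian matrix factorization. *Journal of Machine Learning Research*, 14:1–37, 2013.

S. Nakajima, R. Tomioka, M. Sugiyama, and S. D. Babacan. Condition for perfect dimensionality recovery by variational Bayesian PCA. *Journal of Machine Learning Research*, 16:3757–3811, 2015.

M. Opper and C. Archambeau. The variational Gaussian approximation revisited. *Neural Computation*, 21:786–792, 2009.

I. Schur. Über die Darstellung der symmetrischen und der alternierenden Gruppe durch gebrochene lineare Substitutionen. *Journal für die reine und angewandte Mathematik*, 139:155–250, 1911.

R. E. Turner and M. Sahani. Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models*. Cambridge University Press, 2011.
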